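# Keep or Discard: The Round Complexity of Plug-in Token Ordering for Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A plug-in ordering module cannot write tokens. In each round a frozen denoiser drafts every masked position independently, and the module chooses which drafts to keep. We ask how many rounds the best such module needs to reproduce a joint law on $L$ tokens from a vocabulary of size $V$. We introduce **Skip-on-Reject (SoR)**, which reaches total variation error $\varepsilon$ on every law in $O(\sqrt V\log(LV/\varepsilon))$ rounds, provided the denoiser has polynomially small excess risk. With an exact denoiser, ordering alone samples any bounded reward tilt exactly, in $O(\min\{\sqrt V\log(LV),\sqrt{L\log V}\})$ expected rounds. We also prove lower bounds against all modules, including those that know the target and have unlimited computation. Binary sequences can require $\Omega(\log L)$ rounds. For $V$ up to nearly $L^{2/3}$, an accurate denoiser can force $\widetilde\Omega(\sqrt V)$ rounds. The worst-case round complexity with accurate denoisers is therefore $\Theta(\log L)$ for a fixed vocabulary, and $\sqrt V$ up to logarithmic factors throughout this range.

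## 1. Introduction

Diffusion language models predict all masked positions at once and leave an ordering rule to decide which predictions become permanent. The predictions are sampled independently, so committing several of them can destroy the dependence between positions. For rules that choose positions *before* sampling, this is a severe obstacle. Wen et al. (2026) give a binary law on which every deterministic adaptive rule of this kind needs $\Omega(L/\log L)$ rounds at a fixed KL budget, even with an exact denoiser.

DPRM (Bu et al., 2026) assigns ordering a larger role. It isolates the ordering rule as a plug-in module and takes as its ideal an oracle controller that targets a reward-tilted Gibbs law. Its decoder (their Algorithm 3) ranks positions *after* provisional tokens have been produced. This matters because a rule that chooses one position and then samples it from an exact denoiser cannot change the output law (Ben-Hamu et al., 2025; Hayakawa et al., 2026). Selection among drafts can change it, and so it might also repair the dependence that parallel drafting loses.

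This leads to our question: *if a module may only keep or discard the host's drafts, how many rounds does the best module need to produce the correct joint law?*

We answer it in three parts. First, about $\sqrt V\log L$ rounds suffice for every law. For a fixed vocabulary, this is exponentially below the bound for rules that choose first. Second, an exact host permits exact sampling of the Gibbs law, in a number of rounds that is sublinear in $L$ even for very large vocabularies. Third, neither $\sqrt V$ nor $\log L$ can be removed from the first bound.

*Table 1. Worst-case drafting rounds, at constant error and constant tilt strength.*

| Ordering rule | Host | Vocabulary | Rounds | Reference |
|---|---|---|---|---|
| Deterministic, chooses before drafting | Exact | $V=2$ | $\Omega(L/\log L)$ | Wen et al. (2026) |
| Best keep-or-discard rule | Exact or accurate | Fixed | $\Theta(\log L)$ | Thms. 3.1, 3.4 |
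| Best keep-or-discard rule | Accurate | $V\lesssim (L/\log L)^{2/3}$ | $\widetilde\Theta(\sqrt V)$ | Thms. 3.1, 3.3 |
| Best keep-or-discard rule | Exact | Any | $O(\sqrt{L\log V})$, zero error | Thm. 3.2 |

We count drafting rounds and leave the module's own computation unrestricted, as it is for the exact DPRM controller. The results therefore describe the limits of the plug-in interface and do not give a wall-clock speedup. Appendix A discusses further related work and the origins of our techniques.

## 2. Skip-on-Reject as a Plug-in Ordering Module

### 2.1. A Keep-or-Discard View of Token Ordering

Fix a prompt, and let $\mu$ be the clean law on $[V]^L$, with $V\ge2$. A state is an array $z\in([V]\cup\{\texttt{[MASK]}\})^L$ with masked set $M(z)$. Write $\mu(z)$ for the probability of its visible tokens, $\mu(\cdot\mid z)$ for the conditional law, and $\mu_i(\cdot\mid z)$ for its $i$-th marginal. Filling position $i$ with token $v$ gives the state $z^{i\leftarrow v}$.

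A *host* is a family of distributions $p_i(\cdot\mid z)$. Starting from the fully masked state, each *round* has two steps:

1. the host draws independent drafts $Y_i\sim p_i(\cdot\mid z)$ for $i\in M(z)$;
2. the *controller* chooses a subset of $M(z)$, possibly empty, and commits the drafts at those positions.

The other drafts are discarded, and committed tokens are never remasked. The controller may be any randomized function of the history, and it may know $\mu$, $p$ and the reward. Let $\tau$ be the number of rounds until no mask remains. For a reward $R:[V]^L\to[0,1]$ and $\beta\ge0$, the target is

$$\nu_\beta(x)=\mu(x)e^{\beta R(x)}/Z_\beta,\qquad Z_\beta=\mathbb E_\mu e^{\beta R}\ge1.$$

**Accuracy of the host.** An *admissible chain* draws $X\sim\mu$ and starts fully masked. At each step it chooses a possibly empty set of masked positions, using only the visible history and independent randomness, and fills them from $X$. These are the teacher-forced chains of Kim et al. (2026) and Bu et al. (2026), with history dependence allowed. The likelihood of a history ending at $z$ is the same for every $x$ that extends $z$. Hence

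$$\operatorname{Law}(X\mid\text{history ending at }z)=\mu(\cdot\mid z).\tag{1}$$

Define the excess denoising loss

$$\mathcal E(z)=\sum_{i\in M(z)}\mathrm{KL}\big(\mu_i(\cdot\mid z)\,\|\,p_i(\cdot\mid z)\big).$$

The host is *$\delta$-accurate* if $\mathbb E\,\mathcal E(S_t)\le\delta$ for every admissible chain $(S_t)$ and every $t$. This expectation is the excess value of the denoising risk in Eq. (10) of Bu et al. (2026). The host is *exact* if $p_i(\cdot\mid z)=\mu_i(\cdot\mid z)$ whenever $\mu(z)>0$.

### 2.2. The Skip-on-Reject controller

Speculative decoding stops at its first rejection, because that rejection carries information about the missing token. SoR lowers the acceptance rate until a rejection carries essentially no information. It can then leave the position masked and move on to the next draft.

Fix $\theta\in(0,1/2]$. A token $v$ at a masked position $i$ is *heavy at $z$* if $\mu_i(v\mid z)\ge\theta$, and *light* otherwise. For probability vectors $m,m'$ on $[V]$, set

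$$a(m,m')=\frac14\min_{v}\frac{m_v+\theta}{m'_v+\theta}\le\frac14.\tag{2}$$

**Algorithm 1** One round of SoR

```
Require: state z, drafts Y, threshold θ
y ← z
for i ∈ M(z), in increasing order do
    m ← μ_i(·|z),  m' ← μ_i(·|y),  v ← Y_i
    if m_v ≥ θ then
        with probability min{1, a(m,m') m'_v / p_i(v|z)}, set y_i ← v
    end if
end for
commit y
```

The associated *ideal chain* scans positions in the same way. It reveals $X_i$ with probability $a(m,m')$ and otherwise skips $i$. This chain is admissible and does not depend on the host. We show that SoR follows it with high probability, so decoding visits the same states as teacher forcing.

## 3. Theoretical Guarantee

Theorems 3.1 and 3.2 give the upper bounds, and Theorems 3.3 and 3.4 give the lower bounds. Throughout, $c$ and $C$ are positive absolute constants, and distances between laws are in total variation.

**Ordering restores the joint law.**

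**Theorem 3.1 (Accurate hosts).** *Let $\varepsilon\in(0,1)$, let $\mu$ be arbitrary, and let the host be $\delta$-accurate with $\delta\le\varepsilon^2/(48LV)$. Run SoR with $\theta=\varepsilon/(4LV)$ for*

$$T=\big\lceil48\sqrt V\ln(4LV/\varepsilon)\big\rceil$$

*rounds, committing all remaining drafts in the last round. The output law is within $\varepsilon$ of $\mu$. Moreover, for every $R$ and $\beta$, some controller has output law within $2e^\beta\varepsilon$ of $\nu_\beta$ and satisfies $\mathbb E\tau\le e^\beta T$.*

The square root comes from a balance. If earlier acceptances multiply a token's probability by $K$, its position is accepted at a rate of only about $1/K$. The same change uses up a fraction of about $K/V$ of a potential built from the geometric mean of the token probabilities. One of these two rates is always at least $1/\sqrt V$. The proof is in Appendix B.2.

**Exact sampling of the tilted law.**

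**Theorem 3.2 (Exact hosts).** *If the host is exact, then for every $\mu$, $R$ and $\beta$ some controller has output law exactly $\nu_\beta$ and satisfies*

$$\mathbb E\tau\le C\,\frac{e^\beta}{Z_\beta}\min\Big\{\sqrt V\ln(LV),\ \sqrt{L\ln V}\Big\}.$$

The factor $e^\beta/Z_\beta$ is needed already for $L=1$ when some token has reward $1$, since a controller outputs $v$ with probability at most $\mu(v)\,\mathbb E\tau$. The two bounds are proved in Appendices B.3 and B.4.

**The square root of the vocabulary is necessary.**

**Theorem 3.3 (Vocabulary lower bound).** *Let $V\ge25$, and suppose that $\eta:=V\exp(-L/(3V^{3/2}))\le1$. There are a law $\mu$ and an $L^2\eta$-accurate host with the following property. For every $R$ and $\beta$, every controller whose output law is within $\varepsilon$ of $\nu_\beta$ satisfies*

$$\mathbb P\Big(\tau\le c\sqrt V/\ln^{3/2}V\Big)\le\varepsilon+(L^2+e^\beta)\eta.$$

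In the construction, each token consists of a random label and a symbol of that label's secret codeword. The codewords become decodable at staggered times, and few tokens can be committed for a label that is about to become decodable. A fast controller must leave that label behind. It then reaches a state that admissible training almost never visits, where the host may fail. The proof is in Appendix B.5.

**The logarithm of the length is necessary.**

**Theorem 3.4 (Length lower bound).** *Let $V=2$ and $n=\lfloor\sqrt L\rfloor$. There are a law $\mu$ and an exact host such that, for every $R$ and $\beta$, every controller whose output law is within $\varepsilon$ of $\nu_\beta$ satisfies*

$$\mathbb P\big(\tau\le\tfrac12\ln n\big)\le\varepsilon+2e^\beta/\sqrt n+e^{-\sqrt n/8}.$$

The proof is in Appendix B.6.

Let $T^\star(L,V)$ be the least $T$ such that, for every $\mu$ and every $L^{-7}$-accurate host, some controller always finishes within $T$ rounds and has output law within $1/4$ of $\mu$.

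**Corollary 3.5.** *For fixed $V$, $T^\star(L,V)=\Theta(\log L)$. For $25\le V\le(L/(30\ln L))^{2/3}$,*

$$c\sqrt V/\ln^{3/2}V\ \le\ T^\star(L,V)\ \le\ C\sqrt V\ln L.$$

This follows from Theorems 3.1, 3.3 and 3.4 with $\beta=0$ and $\varepsilon=1/4$, because $\eta\le L^{-9}$ in the stated range.

## 4. Conclusion, Limitation and Future Work

A module that only keeps or discards independent drafts can restore arbitrary dependence between tokens. For accurate hosts, we determined its worst-case cost up to constants for a fixed vocabulary, and up to logarithms for $V$ up to nearly $L^{2/3}$.

There are three limitations. First, our controllers evaluate true conditionals sequentially within a round and choose their own commit budget, so a practical version would need a cheap learned substitute. Second, the bounds do not match for vocabularies larger than $L^{2/3}$. Third, Theorem 3.3 uses the host's failure on rare states. For an exact host, its proof shows only that a faster controller must pass through such states. Whether exact hosts always allow $\operatorname{polylog}(LV)$ rounds remains open.

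## A. Additional Related Work

**Choosing before or after sampling.** Lavenant & Zanella (2025) and Chen et al. (2025) optimize schedules that do not look at drafts. The closest work to ours is Wen et al. (2026), who also count drafting rounds for a known target, but whose rules choose positions before sampling them. Theorem 3.4 uses a variant of their one-hot blocks. Selection after sampling appears in MaskGIT (Chang et al., 2022) and in path planning (Peng et al., 2025). Hayakawa et al. (2026) analyze the bias it causes in MaskGIT.

**Verification of drafts.** Accepting or rejecting a whole block has a cost exponential in its total correlation (Zhang et al., 2026). Speculative verification instead resamples at the first rejection (Leviathan et al., 2023; Li & Shen, 2026). When the target is unknown and every adaptive round of oracle queries is counted, $\widetilde O(\sqrt L)$ rounds suffice (Anari et al., 2025) and $\widetilde\Omega(L^{1/3})$ are necessary (Anari et al., 2024). That model is incomparable with ours. Their samplers may write any token but must discover the law, whereas our controllers know the law but cannot write.

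**Origins of the techniques.** The acceptance step is classical rejection sampling, and maintaining a known conditional law after rejections is in the spirit of Fill & Huber (2000). Lemma B.2 implements the transform of Doob (1957) by rejection. Appendix B.4 uses the entropy telescoping behind the pinning lemma, as in Anari et al. (2024), and an acceptance correction familiar from Alaei (2011). Linear codes with staggered dimensions appear in the lower bound of Anari et al. (2024), and sharp code thresholds appear in Chen et al. (2025). Chen & Wang (2026) use accurate oracles that are uninformative on atypical inputs. Those lower bounds hide the instance from the algorithm. Ours cannot, so it makes the block labels random parts of the tokens themselves.

## B. Formal Statements and Proofs

### B.1. Two tools

**Lemma B.1.** *For probability vectors $m$ and $p$, we have $\sum_{v:\,m_v>2p_v}m_v\le6\,\mathrm{KL}(m\|p)$.*

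*Proof.* Write the divergence as $\sum_v\big(m_v\ln(m_v/p_v)-m_v+p_v\big)$. Every term is nonnegative. A term with $m_v>2p_v$ is at least $(\ln2-\frac12)m_v\ge m_v/6$. □

**Lemma B.2 (Tilting by idle rounds).** *Suppose that a controller halts after $\sigma$ rounds at a state $S$, which may contain masks, and that $\mathbb E\sigma<\infty$. Let $w(S)\in[0,1]$ and $W=\mathbb Ew(S)>0$. Then another controller halts at each state $s$ with probability $\mathbb P(S=s)w(s)/W$ and uses at most $\mathbb E\sigma/W$ expected rounds.*

*Proof.* For a history $H$ of the original controller, put $h(H)=\mathbb E[w(S)\mid H]$. At $H$, the new controller receives drafts and simulates the original decision, obtaining a proposed history $H'$. With probability $h(H')$ it carries out this decision. Otherwise it commits nothing and tries again from $H$.

Each attempt succeeds with probability $h(H)$, and the accepted transition has probability $\mathbb P(H'\mid H)h(H')/h(H)$. By telescoping, $H$ is reached with probability $\mathbb P(H)h(H)/W$, which gives the claimed halting law. A reached non-halting history costs $1/h(H)$ rounds on average. Summing $\mathbb P(H)/W$ over non-halting histories gives $\mathbb E\sigma/W$. □

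### B.2. Proof of Theorem 3.1

Steps 1–3 apply to any $\theta\in(0,1/2]$, with $T=\lceil48\sqrt V\ln(1/\theta)\rceil$. Set

$$\gamma=\frac1{32\sqrt V},\qquad\Phi(m)=\prod_{v}(m_v+\theta)^{1/(2V)}.$$

The function $\Phi$ is concave, being the square root of a geometric mean. On probability vectors, $\sqrt\theta\le\Phi\le\sqrt{1/V+\theta}\le1$.

**Step 1: slow acceptance uses up potential.**

**Lemma B.3.** *Let $\rho_v=(m'_v+\theta)/(m_v+\theta)$, $\bar\rho=V^{-1}\sum_v\rho_v$ and $a=a(m,m')$. Then*

$$(1-a)\,\Phi(m')\le\Big(\frac{1+\bar\rho}2-\gamma\Big)\Phi(m).$$

*Proof.* Let $s=\Phi(m')/\Phi(m)$, so that $s^2$ is the geometric mean of the $\rho_v$. Let $K=\max_v\rho_v$, so that $a=1/(4K)$. We have

$$\frac{1+\bar\rho}2-(1-a)s=\frac{\bar\rho-s^2}2+\frac{(1-s)^2}2+\frac s{4K},$$

and all three terms on the right are nonnegative. If $s\le1/2$, the second is at least $1/8\ge\gamma$. If $s>1/2$ and $K\le4\sqrt V$, the third is at least $\gamma$.

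Suppose that $K>4\sqrt V$. Since $m$ and $m'$ have equal sums, $\min_v\rho_v\le1$. Replace the largest and the smallest $\rho_v$ by two copies of their geometric mean. This preserves the overall geometric mean and lowers the arithmetic mean by at least $(\sqrt K-1)^2/V$. The AM–GM inequality now gives

$$\bar\rho-s^2\ge\frac{(\sqrt K-1)^2}V\ge\frac K{4V}\ge2\gamma.\qquad\square$$

**Step 2: the ideal chain finishes quickly.** Let $S_t$ be the state of the ideal chain after $t$ rounds. Call a path *clean* if each revealed token was heavy at the start of the round that revealed it.

**Lemma B.4.** *With probability at least $1-2LV\theta$, the path $(S_0,\dots,S_T)$ is clean and $S_T$ has no masks.*

*Proof.* Fix $i$, and put $\Phi_t=\Phi(\mu_i(\cdot\mid S_t))\mathbf 1\{i\in M(S_t)\}$. Condition on a history with $i\in M(S_t)$. By (1), the posterior of $X_i$ is a martingale during the next scan. Its value $m'$ at the turn of $i$ therefore has mean $m$, so $\mathbb E\bar\rho=1$.

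Position $i$ is skipped with probability $1-a$, and skipping leaves its posterior at $m'$. By concavity, the rest of the scan does not increase the expectation of $\Phi$. Lemma B.3 gives

$$\mathbb E[\Phi_{t+1}\mid S_0,\dots,S_t]\le(1-\gamma)\Phi_t.$$

Hence $\mathbb P(i\in M(S_T))\le\theta^{-1/2}e^{-\gamma T}\le\theta$, and a mask remains with probability at most $L\theta$.

Next fix $(i,v)$, and consider the first $t$, if any, at which $i$ is masked and $v$ is light at $S_t$. By (1), the probability that such a time exists and $X_i=v$ is at most $\theta$. The path is therefore unclean with probability at most $LV\theta$. □

**Step 3: SoR dominates the ideal chain.** Call $z$ *covered* if $\mathcal E(z)<\theta/6$. By Lemma B.1, a heavy token at a covered state satisfies $p_i(v\mid z)\ge m_v/2$. Together with (2), this gives

$$a\,m'_v\le(m_v+\theta)/4\le m_v/2\le p_i(v\mid z).$$

Thus the truncation at $1$ in Algorithm 1 is inactive.

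The draft $Y_i$ is independent of the earlier decisions in its round. Consequently, SoR accepts a heavy $v$ with probability exactly $am'_v$ and skips $i$ with probability at least $1-a$. The ideal probabilities are $am'_v$ and $1-a$. Multiplying over all steps shows that a clean path through covered states is at least as likely under SoR as under the ideal chain.

**Step 4: conclusion.** The ideal chain stopped at its first uncovered $S_t$ is admissible. By Markov's inequality, it meets such a state with probability at most $6\delta/\theta$. The ideal chain outputs $X\sim\mu$ whenever it finishes. Steps 2 and 3 therefore bound the total variation error by $2LV\theta+6\delta/\theta\le\varepsilon$.

Let $\widehat\mu$ be the output law of SoR, and apply Lemma B.2 with weight $f=e^{\beta(R-1)}\in[e^{-\beta},1]$. The expected cost is at most $e^\beta T$. The new output law is proportional to $f\widehat\mu$, so its distance from $\nu_\beta$ is at most $\|f\widehat\mu-f\mu\|_1/\mathbb E_\mu f\le2e^\beta\varepsilon$. □

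### B.3. Proof of Theorem 3.2: the bound $\sqrt V\ln(LV)$

Take $\theta=(100LV)^{-2}$ and $T=\lceil48\sqrt V\ln(1/\theta)\rceil$. Then $T\le98\sqrt V\ln(100LV)$ and $2LV\theta T\le1/8$.

**Step 1: a stage that dominates the target pointwise.** Define a *stage* of at most $T$ rounds as follows. If some draft in a round is light, commit only the leftmost light draft and halt. Otherwise apply Algorithm 1. Let $S$ be the state at the end of the stage, and set $\widetilde\mu(x)=\mathbb E\,\mu(x\mid S)$.

**Lemma B.5.** *We have $\widetilde\mu\ge\mu/2$ pointwise, and $\mathbb P(M(S)\ne\emptyset)\le1/4$.*

*Proof.* At a scanned position, a heavy $v$ is drafted and accepted with probability $am'_v$. The probability that the draft is heavy and skipped is at least

$$1-V\theta-a\ge(1-a)(1-2V\theta).$$

A light pair $(i,v)$ is the leftmost light draft at $z$ with probability at least $\mu_i(v\mid z)(1-V\theta)^L$. Also, $(1-2V\theta)^{LT}\ge7/8$.

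Write $P(\omega)$ for the ideal probability of a path $\omega$, and $z_\omega$ for its last state. The stage follows a clean path $\omega$ of length $T$ with probability at least $\frac78P(\omega)$. It follows a shorter clean path $\omega$ and then halts by committing a light pair $(i,v)$ with probability at least $\frac78P(\omega)\mu_i(v\mid z_\omega)$. These outcomes are disjoint.

In the ideal chain, either the whole path is clean, or some clean prefix ends at a state where $X$ contains a light token. By (1) and a union bound,

$$\mu(x)\le\sum_{\substack{\omega\text{ clean}\\|\omega|=T}}P(\omega)\mu(x\mid z_\omega)+\sum_{\substack{\omega\text{ clean}\\|\omega|<T}}\ \sum_{(i,v)\text{ light at }z_\omega}P(\omega)\,\mu_i(v\mid z_\omega)\,\mu(x\mid z_\omega^{i\leftarrow v}).$$

The right side is at most $\frac87\widetilde\mu(x)$. By Lemma B.4, the stage removes all masks with probability at least $\frac78(1-2LV\theta)\ge\frac34$. □

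The lemma also applies from any state $z$ with $\mu(z)>0$, with $\mu(\cdot\mid z)$ in place of $\mu$.

**Step 2: recursion.** Consider such a state $z$ and a function $f:[V]^L\to[0,1]$ with $F=\mathbb E_{\mu(\cdot\mid z)}f>0$. Let $\operatorname{cost}(z,f)$ be the infimum of the expected rounds over controllers that start at $z$ and output exactly $f\mu(\cdot\mid z)/F$. Put

$$\Lambda=\sup_{z,f}F\cdot\operatorname{cost}(z,f).$$

Lemma B.2, applied to left-to-right decoding with one token per round, shows that $\Lambda\le L$.

Fix $z$, $f$ and $\Lambda'>\Lambda$, and run a stage from $z$. Set $g=f\mu(\cdot\mid z)/(2\widetilde\mu)$, with $g=0$ where $\widetilde\mu=0$. Lemma B.5 gives $0\le g\le1$. Let $w(s)=\mathbb E_{\mu(\cdot\mid s)}g$, so that $W=\mathbb Ew(S)=F/2$.

Tilt the stage by $w$ using Lemma B.2. If it ends at a state $s$ with masks, finish with a controller for $g\mu(\cdot\mid s)/w(s)$ whose expected cost is at most $\Lambda'/w(s)$. The output law is

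$$\sum_{s:\,w(s)>0}\frac{\mathbb P(S=s)w(s)}W\cdot\frac{g\,\mu(\cdot\mid s)}{w(s)}=\frac{g\widetilde\mu}W=\frac{f\mu(\cdot\mid z)}F.$$

By Lemma B.5, the expected cost is at most $(T+\Lambda'/4)/W$. Multiplying by $F$, taking the supremum and letting $\Lambda'\downarrow\Lambda$ gives $\Lambda\le2T+\Lambda/2$. Since $\Lambda$ is finite, $\Lambda\le4T$.

Finally, take $z$ fully masked and $f=e^{\beta(R-1)}$, for which $F=Z_\beta e^{-\beta}$. □

### B.4. Proof of Theorem 3.2: the bound $\sqrt{L\ln V}$

By Lemma B.2 with weight $e^{\beta(R-1)}$, it suffices to sample $\mu$ in $O(\sqrt{L\ln V})$ expected rounds.

**Step 1: a second admissible chain.** A *phase* that starts with $k$ masks has $\lceil k/2\rceil$ steps. At each step, let $U$ be the set of masked positions not yet scanned in this phase, so that $|U|\ge k/2$. Choose $i\in U$ uniformly, mark it as scanned, and reveal $X_i$ with probability $1/2$.

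Group the steps into *segments*. Let $z$ be the state at the start of a segment, and let $y$ be the current state. For $i\in U$, call $(i,v)$ *surprising* if $\mu_i(v\mid y)>2\mu_i(v\mid z)$. A segment ends when a surprising pair is revealed, when it has lasted $\ell=\max\{1,\lfloor\sqrt{k/\ln V}\rfloor\}$ steps, or when the phase ends.

Let $\lambda_i$ be the mass of the surprising tokens under $\mu_i(\cdot\mid y)$, and let $\lambda=\sum_{i\in U}\lambda_i$. A step produces a surprise with probability $\lambda/(2|U|)$.

**Step 2: exact implementation.** Each segment begins with one round of drafts at $z$. At each step, choose $i\in U$ uniformly. If its draft $v$ is not surprising, accept it with probability $\mu_i(v\mid y)/(2\mu_i(v\mid z))$. Given $i$, no acceptance occurs with probability $(1+\lambda_i)/2$. In that case, declare a surprise with probability $\lambda_i/(1+\lambda_i)$, and otherwise skip $i$. Each unsurprising reveal, each skip, and the event of a surprise now have their ideal probabilities.

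After declaring a surprise, commit the accepted tokens and forget $i$, leaving it in $U$. It remains to draw a surprising pair $(j,v)$ with probability $\mu_j(v\mid y)/\lambda$.

Put $\kappa=1/(2\max\{1,\lambda\})$, and use fresh rounds at $y$. In each round, scan $j\in U$ in increasing order and accept a surprising draft with probability

$$\frac{\kappa}{1-\kappa\sum_{j'\in U,\,j'<j}\lambda_{j'}}\le1,$$

stopping at the first acceptance. By induction, the denominator is the probability of reaching $j$. Hence the round returns $(j,v)$ with probability $\kappa\mu_j(v\mid y)$. Repeating until success gives the required law in $1/(\kappa\lambda)\le2+2/\lambda$ expected rounds.

**Step 3: counting rounds.** Let $N$ be the number of surprises in the phase. There are at most $k/\ell+N+1$ segments. The expected number of additional rounds is at most

$$\mathbb E\sum_{\text{steps with }\lambda>0}\frac\lambda{2|U|}\Big(2+\frac2\lambda\Big)\le2\,\mathbb EN+2.$$

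Put $\Psi(z)=\sum_{i}H(\mu_i(\cdot\mid z))$, where $H$ is Shannon entropy. Condition on the history at the start of a segment, and let $z'$ be the segment's last state. The posteriors are martingales, so

$$\mathbb E\sum_i\mathrm{KL}\big(\mu_i(\cdot\mid z')\,\|\,\mu_i(\cdot\mid z)\big)=\Psi(z)-\mathbb E\Psi(z').$$

By convexity, the same expectation at any earlier stopping time is no larger. By Lemma B.1, each of the at most $\ell$ steps therefore produces a surprise with probability at most $(6/k)(\Psi(z)-\mathbb E\Psi(z'))$.

The phase starts with $\Psi\le k\ln V$, so summing over segments gives $\mathbb EN\le6\ell\ln V$. If $k<\ln V$, then $\ell=1$ and $N=0$. In either case the phase costs $O(\sqrt{k\ln V})$ expected rounds.

A phase removes at least $k/4$ masks in expectation. By Jensen's inequality, the number $k_j$ of masks after $j$ phases satisfies $\mathbb E\sqrt{k_j}\le(3/4)^{j/2}\sqrt L$. Summing over $j$ proves the bound. The output is $X\sim\mu$. □

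### B.5. Proof of Theorem 3.3

**Step 1: the law.** Let $q\ge4$ be the largest power of two with $q\lceil q\ln q\rceil<V$. Then $c\sqrt{V/\ln V}\le q\le\sqrt V$. Set

$$B=\lceil q\ln q\rceil,\qquad\Delta=\frac L{Bq},\qquad d_b=\lceil\min\{b,q\}\Delta\rceil\quad(b\in[B]).$$

The hypothesis $\eta\le1$ implies $L\ge V$, so $\Delta\ge1$. Also $d_b\le2L/B$, so $q^{d_b}\le e^{2L/q}$.

We use the Chernoff bound in the form

$$\mathbb P(A\ge s)\le\exp\big((e-1)\mathbb EA-s\big),\tag{3}$$

where $A$ is a sum of independent indicators.

For each $b$, choose vectors $g_{b,1},\dots,g_{b,L}\in\mathbb F_q^{d_b}$ such that

$$\text{each proper subspace contains }g_{b,i}\text{ for at most }4L/q\text{ indices }i.\tag{4}$$

Independent uniform vectors satisfy (4) with positive probability. Indeed, (3) and a union bound over the at most $q^{d_b}$ hyperplanes bound the failure probability by $e^{(e-3)L/q}<1$.

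Identify part of the vocabulary with $([B]\times\mathbb F_q)\cup\{\bot\}$. Draw uniform messages $U_b\in\mathbb F_q^{d_b}$ and uniform labels $J_i\in[B]$, all independently. Let $\mu$ be the law of

$$X_i=\big(J_i,\ \langle g_{J_i,i},U_{J_i}\rangle\big),\qquad i\in[L].$$

Consider a state $z$ with $\mu(z)>0$ and $n$ visible tokens. Let $N_b$ count the visible tokens with label $b$. Let $W_b$ be the span of their vectors $g_{b,i}$, and let $r_b=\dim W_b$. Given $z$, the masked labels remain uniform and independent of the messages, and $U_b$ is uniform on an affine space of size $q^{d_b-r_b}$. Hence, for masked $i$ and any $\alpha\in\mathbb F_q$,

$$\mu_i((b,\alpha)\mid z)=\frac1{Bq}\ \text{ if }g_{b,i}\notin W_b,\qquad\mu_i((b,\alpha)\mid z)\le\frac1B\ \text{ otherwise}.\tag{5}$$

Call $z$ *typical* if $\mu(z)>0$ and, for every $b$,

$$|N_b-n/B|\le\Delta,\qquad r_b\ge\min\{d_b,\ n/B-5\Delta\}.$$

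**Step 2: admissible chains stay typical.**

**Lemma B.6.** *Any admissible chain visits an atypical state with probability at most $\eta$.*

*Proof.* It suffices to treat a finite horizon. Refine and extend the chain so that it reveals all $L$ positions one at a time. By (1), each new label is uniform given the past.

Fix $b$. Let $\xi_s$ indicate that the vector $g_{b,i}$ at the $s$-th chosen position $i$ lies outside the current $W_b$. This is determined before the label is revealed. Both

$$N_b-\frac nB\qquad\text{and}\qquad r_b-\frac1B\sum_{s\le n}\xi_s$$

are martingales in $n$. Their increments are bounded by $1$, and their total conditional variance is at most $L/B$. For such a martingale $D_n$, the inequality of Freedman (1975) gives

$$\mathbb P\Big(\max_n|D_n|\ge\Delta\Big)\le2\exp\Big(-\frac{\Delta^2}{2L/B+2\Delta/3}\Big)\le2e^{-L/(3Bq^2)}.$$

Since $4B\le V$ and $Bq^2\le V^{3/2}$, all $2B$ martingales stay within $\Delta$ with probability at least $1-\eta$. This gives the count condition.

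If $r_b<d_b$ at time $n$, then every vector with $\xi_s=0$ and $s\le n$ lies in the current proper subspace $W_b$. By (4), $\sum_{s\le n}\xi_s\ge n-4L/q$. On the same event, it follows that $r_b\ge n/B-5\Delta$. □

Define the host to be exact at typical states. At every other state, each draft is $\bot$ with probability $1-\eta$ and is otherwise uniform on $[V]$. At such a state with $\mu(z)>0$, we have $\mathcal E(z)\le L\ln(V/\eta)\le L^2$. By Lemma B.6, the host is $L^2\eta$-accurate.

**Step 3: one round cannot move far between typical states.**

**Lemma B.7.** *Let $z$ be typical with $n\le L/2$. With probability at least $1-\eta$ over the drafts, every typical state obtainable from them has at most $n+21L(\ln q)/q$ visible tokens.*

*Proof.* Take $b=\lfloor nq/L\rfloor+2\le q$. Then

$$n/B+\Delta<d_b\le n/B+3\Delta.$$

Typicality gives $r_b\le N_b<d_b$ and $d_b-r_b\le8\Delta$. Thus $W_b$ is proper, and at most $q^{8\Delta}$ values $u$ of $U_b$ are consistent with $z$.

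For each such $u$, let $A_u$ count the masked positions $i$ with $Y_i=(b,\langle g_{b,i},u\rangle)$. By (4) and (5),

$$\mathbb EA_u\le\frac L{Bq}+\frac{4L}q\cdot\frac1B=5\Delta.$$

By (3) and a union bound, $\max_uA_u\le(8\ln q+11)\Delta$ except with probability at most $e^{-\Delta}\le\eta$.

A typical successor state is consistent with some such $u$, so it adds at most $\max_uA_u$ tokens with label $b$. The count conditions at the two states then bound the total number of added tokens by

$$B(8\ln q+13)\Delta\le21L(\ln q)/q.\qquad\square$$

**Step 4: conclusion.** Let $T=\lfloor q/(42\ln q)\rfloor\le L$. Call a round *exceptional* in either of two cases:

- it starts at a typical state with $n\le L/2$, and the conclusion of Lemma B.7 fails;
- it starts at an atypical state, and some draft differs from $\bot$.

One of the first $T$ rounds is exceptional with probability at most $TL\eta\le L^2\eta$.

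Suppose that none is exceptional. If all states through round $T$ are typical, Lemma B.7 shows inductively that at most $L/2$ tokens are visible. If some state is atypical, only $\bot$ can be added afterwards, so the later states through round $T$ are also atypical. In neither case does the controller produce a typical complete sequence by round $T$.

Lemma B.6 and the bound $\nu_\beta\le e^\beta\mu$ show that atypical sequences have $\nu_\beta$-probability at most $e^\beta\eta$. The output is therefore atypical with probability at most $\varepsilon+e^\beta\eta$. This gives

$$\mathbb P(\tau\le T)\le\varepsilon+(L^2+e^\beta)\eta.$$

Since $\tau$ is an integer and $q/(42\ln q)\ge c\sqrt V/\ln^{3/2}V$, the theorem follows. □

### B.6. Proof of Theorem 3.4

Let $\mu$ consist of $n$ independent blocks of $n$ bits, each uniform on $\{0,e_1,\dots,e_n\}$, where $e_j$ is the $j$-th unit vector. Any remaining positions are zero. In a block with no visible $1$ and $r$ masks, the host drafts a $1$ at each masked position with probability $1/(r+1)$. Everywhere else it drafts $0$. This host is exact.

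Suppose that no $1$ has yet been drafted in a block. Whatever the controller has done, the next round also drafts no $1$ there with probability $(r/(r+1))^r\ge1/e$, interpreted as $1$ when $r=0$. Given the past, these events are independent across blocks. The number of such blocks after $t=\lfloor\frac12\ln n\rfloor$ rounds therefore stochastically dominates $\mathrm{Bin}(n,e^{-t})$, whose mean is at least $\sqrt n$. By the multiplicative Chernoff bound, this number is at least $\sqrt n/2$ with probability at least $1-e^{-\sqrt n/8}$.

If $\tau\le t$, all these blocks are zero in the output. Under $\mu$, the expected number of zero blocks is less than $1$. By Markov's inequality and $\nu_\beta\le e^\beta\mu$, the output has at least $\sqrt n/2$ zero blocks with probability at most $\varepsilon+2e^\beta/\sqrt n$. Combining the two estimates proves the theorem. □
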